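# Amplitude versus Inter-Event Time in Safe Learning with Many Actuators: Worst-Case Bounds Tight up to Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered learning can keep a control barrier function (CBF) condition feasible by exciting an actuator of known sign. When that actuator fades, a replacement must be found with one excitation per event. We determine how far apart the events can be in the worst case. The plant has a large number $m$ of actuators. Their unknown gains are of size $O(b)$, change at rate at most $L$, and always include one of magnitude at least $b$. The controller receives information only at events, where it may apply an instantaneous excitation of any size. Between events, the $\ell_1$ norm of its input is at most $R\ge8$ times the worst-case requirement of a known plant. Up to powers of $\log m$, the largest minimum inter-event time that permits safety until time $T$ with probability $1-\delta$ is

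$$\frac{b}{Lm}\left(1+\frac{\min\{R,\sqrt m\}}{\log(LT/(b\delta))}\right),$$

provided that $\delta\le1/2$ and $LT/b$ exceeds a constant. A randomized scheme attains this bound with excitations that are themselves safe. The converse holds even for noise-free data and unsafe excitations. On an infinite horizon, the answer is $b/(Lm)$ up to constants for every such $R$.

**Index Terms.** Event-triggered learning, control barrier functions, inter-event times, fundamental limits.

## I. Introduction

A CBF reduces safety of a control-affine system to one affine inequality in the input [2]. If the dynamics are unknown, the coefficients of this inequality must be learned while it is enforced. Event-triggered learning does so by occasionally applying a large excitation and measuring the derivative of the barrier function. Larger inputs give more accurate data, which suggests that amplitude can substitute for sampling rate. We ask how far this substitution goes when the effective actuator changes over time.

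*Related Work.* Castañeda et al. [3] maintain feasibility of a Gaussian process (GP) safety filter by exciting a safe input direction. Lederer et al. [1] certify the sign of a single actuator gain and derive a finite excitation that renews the certificate. Their simulations show inter-event times increasing with the peak amplitude. Their inter-event bound, however, involves a Lipschitz constant of the current posterior, which depends on the event index and on the excitation. Moreover, an actuator absent from their training inputs has posterior mean zero and is never selected for excitation. Hence their algorithm cannot hand over to it.

Capone et al. [4] explore optimistically, possibly violating the CBF inequality meanwhile, and give a sufficient sampling frequency in terms of the information gain. Saligrama [5] bounds the regret of safe controllers from below. We know of no previous result that determines the necessary event rate in terms of the number of actuators and the amplitude.

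Our tools come from adaptive sensing. Large entries of a fixed vector can be located by bisection [6]–[8], and norms can be estimated with random signs [9]. Hiding a spike in a Gaussian vector is a standard route to lower bounds [10]. The trace argument in Lemma 3 is borrowed from leverage score sampling [11]. Moving sparse signals are studied in [12], for detection from noisy single coordinates. The additional difficulties here are that every measurement must be safe and that a hidden actuator must stay hidden along a Lipschitz path.

*Contribution.* For the plants and information pattern of Section II, we prove the following.

- A safe randomized search lengthens the inter-event time in proportion to the amplitude allowed between events. Up to logarithms, the gain reaches $\sqrt m$.
- No scheme does better by more than a power of $\log m$, however large its excitations are.
- The gain disappears on an infinite horizon and for deterministic schemes with noise-free data. It is at most logarithmic if only a bounded number of actuators is used per event.

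*Outline.* Section II formulates the problem, Section III states the results, and Section IV interprets them. Section V concludes. All proofs are in the Appendix.

## II. Problem Formulation and Preliminaries

### A. Notation

The standard basis vectors are $e_i$, and $\log$ is the natural logarithm. The constants $C_0,C_1$ are absolute. The constant $C$ depends only on the ratio $\kappa$ introduced below and may change between occurrences.

### B. Problem Setting

Consider $\dot x=f(x)+G(x)u$ with $u\in\mathbb R^m$ and unknown, locally Lipschitz $f$ and $G$. The safe set is $\mathcal C=\{\psi\ge0\}$ for a known $C^1$ function $\psi$. Given a known extended class $\mathcal K_\infty$ function $\alpha$, put $c_0=\nabla\psi^Tf+\alpha(\psi)$ and $c=G^T\nabla\psi$. The CBF inequality is

$$c_0(x)+c(x)^Tu\ge0. \tag{1}$$

If (1) holds along a solution, then $\dot\psi>0$ wherever $\psi<0$, so the solution cannot leave $\mathcal C$. We call $c_i$ the *gain* of actuator $i$ and write $c(t)$ for $c(x(t))$.

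Fix known constants $b,D,L>0$, $\kappa\ge3$ and $R\ge8$. An input signal is *admissible* if $\|u(t)\|_1\le RD/b$ for almost all $t$.

**Assumption 1.** We have $x(0)\in\mathcal C$ and $c_1(0)\ge b$. For every admissible input, the solution exists for all $t\ge0$ and satisfies

$$|c_0(t)|\le D,\qquad b\le\|c(t)\|_\infty\le\kappa b,\qquad \|c(t)-c(t')\|_\infty\le L|t-t'|.$$

The bound $\|c\|_\infty\ge b$ quantifies the requirement in [1] that some actuator be effective. Like that requirement, it excludes trajectories through critical points of $\psi$. A controller that knows the plant needs amplitude $D/b$ in the worst case, so $R$ measures the amplitude reserve.

**Definition 1.** A *scheme with inter-event time $\tau$* produces events with $t_{j+1}-t_j\ge\tau$. At $t_j$ it observes $x(t_j)$ exactly, applies an instantaneous excitation $u_j\in\mathbb R^m$ of any size, and observes

$$y_j=c_0(t_j)+c(t_j)^Tu_j+\omega_j.$$

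The $\omega_j$ are independent $\mathcal N(0,\sigma^2)$ variables with known $\sigma\ge0$. At time zero and after each event, the scheme fixes the next event time and an admissible input until then. Its decisions are measurable functions of the observations and a random seed.

Instantaneous excitations, which do not move the state, are also used in [1]. Unlike [1], we do not allow exact state observation between events. A converse needs some restriction of this kind, because a continuous exact record of $\psi$ reveals $\dot\psi$ without any event.

Let $\tau^*$ be the supremum of all $\tau$ with the following property. For every $\psi$, $\alpha$ and $x(0)$, some scheme with inter-event time $\tau$ keeps each plant satisfying Assumption 1 in $\mathcal C$ until time $T$ with probability at least $1-\delta$. Our problem is to determine $\tau^*$.

## III. Optimal Inter-Event Times for Safe Learning

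### A. Safe Measurement in an Uncertified Direction

Our schemes place events on a grid of period $\tau$. They maintain a *backup direction* $v\in\{\pm e_i\}$ with $c^Tv\ge\rho$, for a level $\rho\ge b/R$. Between events they apply $u=(D/\rho)v$, which is admissible and satisfies (1). Put $\theta=L\tau/\rho$.

To measure $c^T\xi$ safely, we superpose $\xi$ on a large multiple of $v$. A *reading of $\xi$ with bound $W$* uses two consecutive events $t$ and $t'=t+\tau$. Its excitations and its result are

$$u=\frac{2AW}{\rho}v,\qquad u'=u+A\xi,\qquad Y=\frac{y'-y}{A}.$$

For the $j$th reading we take $A=2(D+\bar\omega_j)/(L\tau)$, where $\bar\omega_j=\sigma\sqrt{2\log(16j^2/\delta)}$. Let $\Omega$ be the event that, for every $j$, both noise terms of the $j$th reading have magnitude at most $\bar\omega_j$. Gaussian tail bounds give $\mathbb P(\Omega)\ge1-\sum_j\delta/(4j^2)\ge1-\delta/2$.

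**Lemma 1.** Let Assumption 1 hold, with $\theta\le1$ and $c^Tv\ge\rho$ at $t$ and $t'$. Suppose $W\ge\max\{\rho,|c(t')^T\xi|\}$. On $\Omega$, both excitations satisfy (1), and $|Y-c(t')^T\xi|\le3\theta W$.

Reading the actuators in turn already permits handovers.

**Proposition 1.** Under Assumption 1, a deterministic scheme with $\tau=b/(192\kappa Lm)$ satisfies (1) for all $t\ge0$, including at events, with probability at least $1-\delta$.

### B. Randomized Search for a Replacement

With an amplitude reserve, a weak actuator is an adequate backup. To find one quickly, we define the *energy* of a set $S$ of actuators by

$$E_S(t)=\rho^2+\frac1{|S|}\sum_{i\in S}c_i(t)^2.$$

It is the average of the energies of the two halves of $S$. Regardless of the size of $S$, it satisfies

$$|\dot E_S|\le2L\sqrt{E_S-\rho^2}\le(L/\rho)E_S\quad\text{almost everywhere.} \tag{2}$$

Let $\beta\ge1$, $\epsilon\in(0,1]$ and $n=\lceil C_1\beta/\epsilon^2\rceil$, with $C_1\ge1$ sufficiently large. A *test of $S$ with bound $M$* takes $n$ consecutive readings with $W=\sqrt{2\beta M}$. Each uses a fresh vector $\xi$ with independent, equiprobable entries $\pm|S|^{-1/2}$ on $S$ and zeros elsewhere. The test returns $\hat E=\rho^2+n^{-1}\sum_jY_j^2$.

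**Lemma 2.** Let Assumption 1 hold and $60n\theta\le\epsilon$. Let $\mathcal I$ be the closed interval of length $2n\tau$ that starts with a test. Suppose that $v$ is fixed, $c^Tv\ge\rho$ and $E_S\le M$ on $\mathcal I$. On $\Omega$, and outside an event of probability at most $4ne^{-\beta}$ given the past, all excitations of the test satisfy (1), and $|\hat E-E_S(t)|\le\epsilon M$ for all $t\in\mathcal I$.

Safety requires $M$ to be an upper bound, while accuracy requires it to be nearly tight. The search therefore recalibrates $M$ as it proceeds.

Choose $q=2^d\le m$ with $8\sqrt q\le R$. Divide the actuators into $\lceil m/q\rceil$ blocks of size $q$, padding with fictitious actuators of gain zero. Set

$$\rho=\frac b{8\sqrt q},\qquad\epsilon=\frac1{100(d+1)},\qquad Q=\lceil5d+9+2\log_2\kappa\rceil,$$

$$N=2nQ\lceil m/q\rceil,\qquad\tau=\frac{\rho}{1000LN}.$$

**Algorithm 1 (Safe handover).** Start with $v=e_1$. Repeat cycles of $N$ grid points, keeping $v$ fixed within each cycle. Allot $2nQ$ grid points to each block and proceed as follows.

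1. Let $S$ be the block and $M=2\kappa^2b^2$.
2. Test $S$. If $\hat E\le M/4$, halve $M$ and repeat this step.
3. If $|S|>1$, double $M$ and test the two halves of $S$ in direct succession. Replace $S$ by the half with the larger estimate and return to Step 2.
4. If $S=\{i\}$, read $e_i$ with $W=\sqrt M$.

At the end of the cycle, set $v=\operatorname{sgn}(Y)e_i$ for the Step 4 reading with the largest $|Y|$. A block that exhausts its allotment is abandoned. If no direction of a real actuator results, keep $v$.

**Proposition 2.** Let Assumption 1 hold and $T\ge b/L$. Algorithm 1 has inter-event time

$$\tau\ge\frac{b\sqrt q}{CLm(d+1)^3\beta}.$$

It satisfies (1) on $[0,T]$, including at events, with probability at least $1-\delta/2-4(T/\tau)e^{-\beta}$.

### C. A Limit That No Excitation Overcomes

For the converse we use the planar plants

$$\dot z=1,\qquad\dot p=-\lambda p-D+c(z)^Tu,\qquad(z,p)(0)=(0,D/\lambda), \tag{3}$$

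with $\psi=p$ and $\alpha(\psi)=\lambda\psi$, so that $c_0=-D$.

In our construction, one strong actuator emerges among many decoys, and the decoys then fade. Scaling down a single decoy vector would not work, because two measurements in the same direction would eliminate it. We instead pass through independent decoy vectors of geometrically decreasing size. The next lemma lets each of them absorb the strong actuator with little change in any entry.

**Lemma 3.** Let $\mathcal V$ be an $n$-dimensional subspace of a Euclidean coordinate space, and let $\vartheta\in(0,1]$. For all but at most $4n/\vartheta$ indices $i$, there are vectors $h^i$ such that

$$e_i+h^i\perp\mathcal V,\qquad\|h^i\|_\infty\le\vartheta,\qquad\sum_i\|h^i\|_2^2\le4n.$$

**Proposition 3.** Let $J,\nu\ge1$ be integers and $k=2^J$, with

$$512(J+1)k\nu\le m-1. \tag{4}$$

Put $\tau=b/(Lk\nu)$, choose $\lambda$ with $(3R+1)e^{-\lambda\tau/4}<1/2$, and define

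$$\pi=\frac1{100}\exp\left(-C_0\nu\left[\frac{k^2\log m}{m}+\mathbf 1_{\{k<R\}}\log(2\nu)\right]\right). \tag{5}$$

For every scheme with inter-event time $\tau$, every $\sigma\ge0$ and every integer $H\ge1$, some plant (3) satisfying Assumption 1 leaves $\mathcal C$ by time $13Hb/L$ with probability at least $1-(1-\pi)^H$.

### D. The Optimal Trade-off

Put $K=\min\{R,\sqrt m\}$ and $\ell=\log(LT/(b\delta))$.

**Theorem 1.** There is a constant $C=C(\kappa)$ such that the following hold for $m\ge C$, $R\ge8$, $\sigma\ge0$, $\delta\in(0,1/2]$ and $T\ge Cb/L$.

(i) If $T<\infty$, then

$$\frac b{CLm}\left(1+\frac K{(\ell+\log m)\log^3K}\right)\le\tau^*\le\frac{Cb\log m}{Lm}\left(1+\frac K\ell\right).$$

(ii) If $T=\infty$, then $b/(CLm)\le\tau^*\le Cb/(Lm)$. The same bounds hold for finite $T$ if $\sigma=0$ and only deterministic schemes are allowed.

(iii) If schemes may use at most $s\le m$ actuators on each inter-event interval, including the excitation that ends it, then $\tau^*\le Cb\sqrt s\log m/(Lm)$.

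The two sides of (i) differ by a factor $O(\log^5m)$, uniformly in $R$, $T$, $\delta$ and $\sigma$. The lower bounds on $\tau^*$ are attained while enforcing (1) at every instant. The upper bounds apply to schemes that merely keep the state in $\mathcal C$.

## IV. Interpretation of the Trade-off

For bounded $\ell$, and up to logarithms, $\tau^*$ grows linearly in $R$ from $b/(Lm)$ to $b/(L\sqrt m)$ and then saturates. A reserve $R\le\sqrt m$ makes an actuator of gain about $b/R$ usable. Such an actuator lasts for a time of about $b/(RL)$, but a replacement can be found in about $m/R^2$ events. Saturation occurs when the search takes only a few events.

The two amplitudes thus have different roles. Excitation amplitude suppresses measurement noise, which is why $\sigma$ does not appear in the bounds. It cannot suppress the other actuators, whose responses grow with it. The amplitude between events determines how weak a backup may be.

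The scope of these conclusions is limited in three ways.

- They are worst-case statements. Algorithm 1 applies to a GP sample whenever that sample satisfies Assumption 1, but typical samples may allow longer inter-event times.
- The rate $L$ must hold for all admissible inputs. If the gains depend on directly actuated states, $L$ may grow with $R$ and offset the benefit.
- Our constants are large, so Algorithm 1 improves on Proposition 1 only for very large $m$.

## V. Conclusions

For plants with many drifting actuators that are observed only at events, we have determined the worst-case optimal inter-event time up to powers of $\log m$. Amplitude can lengthen it by a factor of about $\sqrt m$ and no more. This gain needs randomness, the use of many actuators per event, and a finite horizon. The exact logarithmic factors remain open, as does the case of bounded excitations.

## Appendix

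### A. Proof of Lemma 1

Both excitations give $c_0+c^Tu\ge-D+AW$, and $AW\ge2D/\theta\ge D$. Moreover,

$$|Y-c(t')^T\xi|\le\frac{2W}\rho L\tau+\frac{2(D+\bar\omega_j)}A=2\theta W+\theta\rho\le3\theta W.\qquad∎$$

### B. Proof of Proposition 1

Take $\rho=b/8$ and $W=\kappa b$, and start with $v=e_1$. In each cycle of $2m$ events, read $e_1,\dots,e_m$. Then set $v=\operatorname{sgn}(Y)e_i$ for the largest $|Y|$.

Suppose that $\Omega$ occurs and $c^Tv\ge\rho$ during a cycle. Each reading has error at most $\rho$, and each gain changes by at most $\rho/12$ per cycle. The largest $|Y|$ is therefore at least $6\rho$. The selected gain has magnitude at least $5\rho$ and the sign of $Y$, so $c^Tv\ge\rho$ throughout the next cycle. The induction starts because $c_1(0)\ge8\rho$. ∎

### C. Proof of Lemma 2

Excitations do not move the state and $v$ is fixed. Hence the path $c(\cdot)$ on $\mathcal I$ is determined before the test begins. Let $t_j'$ be the second event of reading $j$. Given the past, the variables $X_j=c(t_j')^T\xi_j$ are independent and sub-Gaussian with variance proxy $M$, and $\mathbb EX_j^2=E_S(t_j')-\rho^2$.

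Hoeffding's inequality gives $\mathbb P(|X_j|>W)\le2e^{-\beta}$. Bernstein's inequality for the sub-exponential variables $X_j^2$ [13, Theorem 2.8.1] gives, for large enough $C_1$,

$$\mathbb P\left(\Big|\frac1n\sum_j(X_j^2-\mathbb EX_j^2)\Big|>\frac{\epsilon M}2\right)\le2e^{-n\epsilon^2/C_1}\le2e^{-\beta}.$$

Outside these events, Lemma 1 applies to every reading. Since $\beta\le n$,

$$|Y_j^2-X_j^2|\le9\theta W^2=18\beta\theta M\le0.3\,\epsilon M.$$

By (2), $E_S$ varies on $\mathcal I$ by at most $2n\theta M\le\epsilon M/30$. The three errors sum to less than $\epsilon M$. ∎

### D. Proof of Proposition 2

The bound on $\tau$ follows from $N\le C(m/q)(d+1)^3\beta$. Also, $\theta=1/(1000N)$ implies $60n\theta\le\epsilon$. The cycles meeting $[0,T]$ contain at most $2T/\tau$ events, hence at most $T/(n\tau)$ tests. With the stated probability, $\Omega$ occurs and every test that meets the hypotheses of Lemma 2 satisfies its conclusion. We work on this event.

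Suppose $c^Tv\ge\rho$ throughout a cycle, as is true for the first. During a cycle, each gain changes by at most $\rho/1000$. By (2), each energy changes by a factor of at most $e^{0.001}$.

We claim that in every test, $M$ bounds the energy of the tested set throughout the cycle. This holds after Step 1. If $\hat E\le M/4$, then $E_S\le0.26M$ during the test, so $M/2$ is again a bound. Doubling $M$ gives a bound for either half of $S$. This proves the claim.

In particular, $M\ge\rho^2$. There are $d$ doublings, so there are at most $d+\log_2(128\kappa^2q)$ halvings. Besides these, a block needs $d+1$ tests that end Step 2 and $2d$ tests in Step 3. The total is at most $Q-1$, so no block is abandoned.

When Step 2 ends, $E_S\ge0.24M$ during the test, so $M\le5E_S$ throughout the cycle. In terms of this $M$, each estimate in Step 3 has error at most $2\epsilon M$. At the instant common to the two test intervals, the retained half therefore has energy at least

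$$E_S-4\epsilon M\ge(1-20\epsilon)E_S.$$

Between these instants, (2) applies to the current set. The final energy is thus at least $(1-20\epsilon)^de^{-0.001}\ge0.79$ times the energy of the block at the start of the cycle.

Some block starts with energy at least $\rho^2+b^2/q=65\rho^2$, so it ends at an actuator with $|c_i|\ge7\rho$. Every Step 4 reading has error at most $3\theta\sqrt M\le(\rho+|c_i|)/100$. Hence the largest $|Y|$ is at least $6.9\rho$. The corresponding gain has magnitude at least $6\rho$ and the sign of $Y$. The new direction therefore satisfies $c^Tv\ge\rho$ throughout the next cycle, and induction completes the proof. ∎

### E. Proof of Lemma 3

Let $S$ contain each index independently with probability $\vartheta/2$. Let $P_S$ be the orthogonal projection onto the space obtained from $\mathcal V$ by setting all entries outside $S$ to zero. For $i\in S$, the vector $e_i-P_Se_i$ is supported on $S$ and orthogonal to that space, hence to $\mathcal V$. Thus $e_i-\mu^i\perp\mathcal V$, where $\mu^i=\mathbb E[P_Se_i\mid i\in S]$.

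We have

$$\mu^i_i=\mathbb E[\|P_Se_i\|_2^2\mid i\in S],\qquad\frac\vartheta2\sum_i\mu_i^i=\mathbb E\operatorname{tr}P_S\le n.$$

So at most $4n/\vartheta$ indices have $\mu_i^i>1/2$.

For $j\ne i$, the entry $(P_S)_{ji}$ has magnitude at most one and vanishes unless $j\in S$. Therefore $|\mu_j^i|\le\vartheta/2$. The Cauchy–Schwarz inequality also gives $\sum_{j\ne i}(\mu_j^i)^2\le(\vartheta/2)\mu_i^i$. For the indices with $\mu_i^i\le1/2$, the vectors

$$h^i=-\frac{\mu^i-\mu_i^ie_i}{1-\mu_i^i}$$

have all the stated properties. ∎

### F. Proof of Proposition 3

Write $c=(c_1,\tilde c)$ with $\tilde c\in\mathbb R^{m'}$ and $m'=m-1$. For $r=0,\dots,J$, put

$$b_r=2^rb/k,\qquad n_r=16\cdot2^r\nu,\qquad\Gamma=2+2\sqrt{2\log(4m(J+1))}.$$

Note that $b_0=\nu L\tau\le b/2$, $b_J=b$ and $\Gamma^2=O(\log m)$.

*Step 1: A random round.* Draw $w$ uniformly from the vectors $\pm2be_i$ in $\mathbb R^{m'}$. Given $w$, draw independent vectors $g_r\sim\mathcal N(w,(b_r/\Gamma)^2I)$. Call the draw *valid* if $\|g_r-w\|_\infty\le b_r$ for all $r$.

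A round starts at $c=(b,0)$ and has the following phases. All transitions are linear in time.

1. Move $\tilde c$ from $0$ to $g_J$ in time $3b/L$.
2. Move $c_1$ from $b$ to $0$ in time $b/L$.
3. For $r=J,\dots,1$, move $\tilde c$ from $g_r$ to $g_{r-1}$ in time $2b_r/L$.
4. Hold $\tilde c=g_0$ on a half-open interval of length $\tau$, apart from a bump on one uniformly chosen half of it. The bump rises to $(L\tau/8)\zeta$ in time $\tau/8$, stays there for $\tau/4$, and returns to zero. Here $\zeta$ is an independent uniform sign vector.
5. Restore $c_1=b$ in time $b/L$, then $\tilde c=0$ in time $3b/L$. Wait until the round has lasted $13b/L$.

For a valid draw, $c$ is $L$-Lipschitz in $\|\cdot\|_\infty$ and bounded by $3b$. At every time, either $c_1=b$ or $\|\tilde c-w\|_\infty\le b$. Thus any succession of valid rounds, followed by the constant $(b,0)$, satisfies Assumption 1.

Fix the seed, all measurement noise, and all earlier rounds, which we take to be valid. The scheme is then deterministic.

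*Step 2: Reduction to linear queries.* Run the scheme through Phase 4 without the bump. At least one half of Phase 4 contains no event. Let $\mathcal I$ be the first such half, and let $t_*$ be the end of the plateau of a bump placed there. Define

$$\bar u=\lambda\int_{t_*-\tau/4}^{t_*}e^{-\lambda(t_*-t)}\tilde u(t)\,dt,$$

where $\tilde u$ omits the first input. Then $\|\bar u\|_1\le RD/b$.

In this run, $\tilde c(t)=\sum_r\phi_r(t)g_r$ for known functions $\phi_r$. Each $\phi_r$ is supported on an interval of length at most $6b_r/L=6\cdot2^r\nu\tau$. An output $y_j$ is determined by one inner product with each $g_r$ for which $\phi_r(t_j)\ne0$. By variation of constants, a new state observation is determined by one inner product with each $g_r$ for which the support of $\phi_r$ meets the preceding inter-event interval. Add the query $\bar u^Tg_0$. Each query vector depends only on earlier answers, and $g_r$ receives at most $12\cdot2^r\nu+4\le n_r$ queries.

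Orthonormalize the queries to each $g_r$ as they occur, discarding redundant ones. Append coordinate queries until their span $\mathcal V_r$ has dimension $n_r$. Call the list of answers the *transcript*. We use two facts.

(a) Adding to each $g_r$ a vector in $\mathcal V_r^\perp$ that depends measurably on the transcript defines a bijection. It preserves both the transcript and Lebesgue measure.

(b) Fix $g_1,\dots,g_J$ and let $g_0\sim\mathcal N(0,a^2I)$. The $n_0$ answers concerning $g_0$ are independent $\mathcal N(0,a^2)$ variables. Given them, the remaining component of $g_0$ is an isotropic centered Gaussian on $\mathcal V_0^\perp$ with variance $a^2$.

To see these, complete the queries to an orthonormal basis using coordinate vectors in a fixed order. Each basis vector depends only on the preceding answers. By Fubini's theorem and induction on the dimension, passing to these coordinates is a bijection that preserves Lebesgue measure. In them, the map in (a) fixes the transcript and translates the remaining coordinates. Applied to $g_0$ alone, the change of coordinates also preserves the norm, which gives (b).

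*Step 3: An exit criterion.* Consider the event

$$F=\left\{g_0^T\bar u\le\frac D2+\frac{L\tau}{16}\|\bar u\|_2\right\},$$

which is determined by the transcript. With probability $1/2$, the bump is placed on $\mathcal I$. The input on $\mathcal I$ is then unchanged, since it was fixed before $\mathcal I$ began.

We have $\mathbb E(\zeta^T\bar u)^4\le3\|\bar u\|_2^4$. The Paley–Zygmund inequality and symmetry therefore give $\zeta^T\bar u\le-\|\bar u\|_2/2$ with probability at least $3/32$.

Along valid rounds, $\lambda p\le3RD$. If the draw is valid and these two events occur together with $F$, then

$$\lambda p(t_*)\le(3R+1)De^{-\lambda\tau/4}-D+\left(g_0+\frac{L\tau}8\zeta\right)^T\bar u<0.$$

Thus each valid draw in $F$ causes an exit with probability at least $3/64$.

*Step 4: The round without a strong actuator.* Let $\mathbb P_0$ be the law of $(g_r)$ for $w=0$, and let

$$B=\{\|g_r\|_\infty\le b_r/2\text{ for all }r\}.$$

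A union bound gives $\mathbb P_0(B)\ge1/2$. If $k\ge R$, then on $B$ we have $g_0^T\bar u\le(b/(2k))(RD/b)\le D/2$. Hence $B\subseteq F$.

If $k<R$, let $Z$ be the event that all $n_0$ answers concerning $g_0$ have magnitude at most $(b_0/\Gamma)n_0^{-3/2}$. By (b), $Z$ is independent of $g_1,\dots,g_J$, and

$$\mathbb P_0(Z)\ge n_0^{-2n_0}\ge e^{-128\nu\log(2\nu)}.$$

On $Z$, the projection of $g_0$ onto $\mathcal V_0$ has norm at most $b_0/(\Gamma n_0)\le L\tau/16$. Since $\bar u\in\mathcal V_0$, we get $Z\subseteq F$.

Given $Z$, each entry of $\Gamma g_r/b_r$ is within one of a conditionally centered Gaussian variable of variance at most one. The choice of $\Gamma$ therefore gives $\mathbb P_0(B\mid Z)\ge1/2$. In both cases,

$$\mathbb P_0(F\cap B)\ge\tfrac12\exp\left(-128\nu\,\mathbf 1_{\{k<R\}}\log(2\nu)\right). \tag{6}$$

*Step 5: Inserting the strong actuator.* For each transcript, apply Lemma 3 to $\mathcal V_r$ with $\vartheta_r=2^r/(4k)$. The resulting vectors $h_r^i$ depend measurably on the transcript. Each $r$ excludes at most $256k\nu$ indices. By (4), at least $m'/2$ indices are excluded for no $r$. Call them *regular*, and put

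$$\Delta_i=\sum_r\frac{4b^2\Gamma^2}{b_r^2}\|h_r^i\|_2^2.$$

Then

$$\sum_{i\text{ regular}}\Delta_i\le256\Gamma^2k^2\nu\sum_r2^{-r}\le512\Gamma^2k^2\nu. \tag{7}$$

On the set where $i$ is regular, consider the maps $g_r\mapsto g_r\pm2b(e_i+h_r^i)$, with the same sign for all $r$. By (a), they preserve $F$ and Lebesgue measure. Since $2b\vartheta_r=b_r/2$, they send points of $B$ to valid draws for $w=\pm2be_i$.

Let $\varphi_r$ be the density of $\mathcal N(0,(b_r/\Gamma)^2I)$. Given $w=\pm2be_i$, the density at the image point is $\prod_r\varphi_r(g_r\pm2bh_r^i)$. Its average over the two signs is at least its geometric mean, which equals $e^{-\Delta_i/2}\prod_r\varphi_r(g_r)$. Changing variables and then using Jensen's inequality with (7), we obtain

$$\mathbb P(\text{valid and }F)\ge\mathbb E_0\left[\frac{\mathbf 1_{F\cap B}}{m'}\sum_{i\text{ regular}}e^{-\Delta_i/2}\right]\ge\tfrac12e^{-512\Gamma^2k^2\nu/m'}\,\mathbb P_0(F\cap B).$$

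*Step 6: Repetition.* Conditioning on validity can only increase the last probability. By Step 3 and (6), a round conditioned on validity causes an exit with probability at least $\pi$, whatever the past. Here we use $3/256>1/100$ and take $C_0$ large enough.

With $H$ independent such rounds, an exit occurs with probability at least $1-(1-\pi)^H$. The rounds are independent of the seed and the noise, so some fixed sequence of rounds attains this bound. ∎

### G. Proof of Theorem 1

*(i), lower bound.* Let $q$ be the largest power of two not exceeding $\min\{R^2/64,m\}$. Then $\sqrt q\ge K/12$ and $d+1\le C\log K$. Take $\beta=\ell+\log(8m)$ in Proposition 2.

If the resulting $\tau$ is at least $b/(Lm)$, the failure probability is at most $\delta$. Otherwise, Proposition 1 achieves inter-event time at least $\tau/C$. In either case $\tau^*\ge\tau/C$. Proposition 1 also gives $\tau^*\ge b/(CLm)$, and the two bounds combine to the claim.

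*(i), upper bound.* A scheme with a given inter-event time also has every smaller one, so it suffices to exclude one value of $\tau$. For a small absolute constant $\eta>0$, put

$$\nu_*=\frac{\eta m}{K\log m}\min\{1,\ell/K\}.$$

If $\nu_*\ge1$, take $\nu=\lfloor\nu_*\rfloor$ and a power of two $k\in[K,2K)$. Otherwise, take $\nu=1$ and a power of two $k\in[K\nu_*,2K\nu_*)$. For large $m$ we have $k\ge2$, because $K\ge8$ and $K\nu_*\ge\eta\sqrt m/\log m$. In both cases,

$$K\nu_*/2\le k\nu\le2\eta m/\log m,\qquad\nu k^2\log m/m\le4\eta\ell.$$

Thus (4) holds for small $\eta$.

If $\nu_*\ge1$ and $k<R$, then $K=\sqrt m$ and $\nu\log(2\nu)\le\nu\log m\le\eta\ell$. If $\nu_*<1$, then $\nu\log(2\nu)\le1$. The exponent in (5) therefore has magnitude at most $C_0(5\eta\ell+1)$. This is at most $\ell/2$ when $\eta$ is small and $LT/b$ is large.

Take $H=\lfloor LT/(13b)\rfloor\ge\delta e^\ell/26$. Then $\pi H\ge\delta e^{\ell/2}/2600\ge2\delta$, so the failure probability is at least $1-e^{-2\delta}>\delta$. Consequently,

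$$\tau^*\le\frac b{Lk\nu}\le\frac{2b\log m}{\eta Lm}\max\{1,K/\ell\}.$$

*(ii).* The lower bounds follow from Proposition 1. For the upper bounds, take $k=2$ and $\nu=\lfloor(m-1)/2048\rfloor$ in Proposition 3. If $T=\infty$, choose $H$ with $1-(1-\pi)^H>\delta$. For a deterministic scheme with $\sigma=0$, take $H=1$. A positive exit probability on a fixed plant is then equal to one.

*(iii).* Repeat the proof of Proposition 3 with $\nu=1$ and with $k$ the largest power of two not exceeding $\eta m/(\sqrt s\log m)$. For small $\eta$ and large $m$, we have $k\ge2$ and (4) holds.

Before orthonormalization, every query has at most $s$ nonzero entries. Hence $\mathcal V_r$ is supported on at most $sn_r$ coordinates. The scales with $sn_r\le m'/8$ involve at most $m'/4$ coordinates in total. Exclude these indices as well, and take $h_r^i=0$ at those scales. At least $m'/4$ regular indices remain.

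The other scales satisfy $\sum_r2^{-r}\le256s/m'$. By the first inequality in (7), restricted to these scales, the average of $\Delta_i$ over the regular indices is $O(\Gamma^2k^2s/m^2)=O(1)$. Each round thus causes an exit with probability bounded below by an absolute constant. For sufficiently large $LT/b$, the failure probability exceeds $1/2$. Hence $\tau^*\le b/(Lk)$, as claimed. ∎
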